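\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Et}{\mathbf E_\theta}
\newcommand{\prt}{\mathbf P_\theta}

\begin{document}

\title{A short proof of asymptotic normality of the discretized maximum
likelihood estimator in a homogeneous diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ralchenko's theorem that the discretized maximum
likelihood estimator of the drift parameter of an ergodic scalar diffusion is
consistent and asymptotically normal. Comparison with the stationary solution
bounds the moments uniformly in time, and then a single estimate controls all
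discretization errors.
\end{abstract}

\section{Introduction}

Drift estimation is a classical problem in the statistics of diffusion
processes; the monograph \cite{Kutoyants} gives an account of the ergodic case.

This note concerns the scalar equation
\[
dX_t=\theta a(X_t)\,dt+b(X_t)\,dW_t
\]
with known coefficients $a,b$ and an unknown real number $\theta$. When the
whole path on $[0,T]$ is available, maximizing the likelihood gives
\[
\hat\theta_T=\int_0^T\frac{a(X_t)}{b(X_t)^2}\,dX_t\biggm/
\int_0^T\frac{a(X_t)^2}{b(X_t)^2}\,dt .
\]
For an ergodic model, the asymptotic normality of $\hat\theta_T$ is immediate
from the ergodic theorem and the central limit theorem for stochastic integrals.

When the path is seen only on a grid, the integrals are replaced by sums. One
must then show that the errors so created are negligible although the horizon
grows. Estimators of this type were studied for smooth coefficients by
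Florens-Zmirou \cite{FZ}, Yoshida \cite{Yoshida}, Kessler \cite{Kessler} and
Huzak \cite{Huzak}, and under a Lyapunov condition by Ganguly \cite{Ganguly}.

Mishura \cite{Mishura} considered the grid $k/n$, $0\le k\le n^{1+\alpha}$, and
obtained strong consistency for bounded coefficients and $\alpha<\frac12$.
Ralchenko \cite{Ralchenko} proved consistency and asymptotic normality on this
grid for all $\alpha\in(0,1)$ in the ergodic case. His coefficients are merely
Lipschitz, $b$ need not be bounded away from zero, and moments are assumed only
for the invariant law. His proof, the only one we know under these assumptions,
has access to the moments of $X_t$ only through their time averages. It takes
six lemmas and uses an $L_1$ ergodic theorem, the Burkholder--Davis--Gundy and
Gronwall inequalities, two different increment bounds, and a law of large
numbers along the grid.

Our purpose is to prove the same theorem without these tools. The solution $X$
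never crosses a stationary solution driven by the same Wiener process, and this
bounds $\Et|X_t|^r$ uniformly in $t$. After that, the It\^o isometry and the
Cauchy--Schwarz inequality handle all the errors at once.

Several ingredients are borrowed. The separation of a martingale term from
discretization errors follows \cite{Mishura,Ralchenko}, and it is usual to write
the sums as integrals of a step process, as in \cite{Ganguly}. The convenience
of uniform moment bounds is well known, and they are often imposed as a
hypothesis, for example in \cite{Kessler}. The non-crossing property is the
classical comparison theorem \cite[Ch.~VI]{IW}. Ordered couplings were used by
Lund, Meyn and Tweedie \cite{LMT} to obtain rates of convergence to equilibrium.
Xie \cite{Xie} used the same linearization as we do, in deriving almost sure
growth bounds from the stationary case. The moment bound in
Lemma~\ref{l:moments} is elementary and may be folklore. Our contribution is to
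observe that it applies under the assumptions of \cite{Ralchenko} and removes
most of the proof.

Section~\ref{sec:result} contains the assumptions and the statements, and
Section~\ref{sec:proof} contains the proof. For simulations we refer to
\cite[Sect.~3]{Ralchenko}.

\section{Model description and main result}\label{sec:result}

Fix $\theta,x_0\in\R$ and a standard Wiener process $W$ on a complete
probability space $(\Omega,\mathfrak F,\prt)$. The observed process satisfies
\begin{equation}\label{eq:SDE}
dX_t=\theta a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x_0 .
\end{equation}
Put $c=a/b^2$, $d=a^2/b^2$ and
$\varphi_\theta(x)=\exp\{-2\theta\int_0^xc(y)\,dy\}$.
The assumptions, numbered as in \cite{Ralchenko}, are the following.
\begin{enumerate}[label=(A\arabic*)]
\item $|a(x)-a(y)|+|b(x)-b(y)|\le L|x-y|$ for a constant $L$ and all $x,y\in\R$.
\item $\int_0^{\infty}\varphi_\theta(x)\,dx=\int_{-\infty}^0\varphi_\theta(x)\,dx=\infty$.
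\item $G_\theta:=\int_\R b(x)^{-2}\varphi_\theta(x)^{-1}\,dx<\infty$.
\item $|b(x)|^{-1}\le K(1+|x|^p)$ for constants $K>0$, $p\ge0$ and all $x\in\R$.
\item A random variable $\xi_\theta$ with density
$\mu_\theta=(G_\theta b^2\varphi_\theta)^{-1}$ has finite moments of all orders.
\item $a\not\equiv0$.
\end{enumerate}
By (A1), equation \eqref{eq:SDE} has a unique strong solution, and $a,b$ grow at
most linearly. The function $d\ge0$ is continuous, has polynomial growth and is
not identically zero, while $\mu_\theta>0$ everywhere. Hence
\[
I_\theta:=\Et d(\xi_\theta)\in(0,\infty).
\]

Apart from basic It\^o calculus, we use two textbook facts. Both concern
continuous time only, and \cite{Ralchenko} relies on them as well.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Ergodicity} (\cite[Thm.~1.16]{Kutoyants}, \cite[Ch.~23]{Kallenberg}).
Under (A1)--(A4) the density $\mu_\theta$ is invariant: the solution whose
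initial value is $\xi_\theta$, taken independent of $W$, has density
$\mu_\theta$ at every time. Moreover, if $\Et|h(\xi_\theta)|<\infty$, then
$T^{-1}\int_0^Th(X_t)\,dt\to\Et h(\xi_\theta)$ a.s.\ as $T\to\infty$.
\item \emph{Central limit theorem} (\cite[Thm.~1.19]{Kutoyants}).
If $H$ is a continuous adapted process and $T^{-1}\int_0^TH_t^2\,dt$ converges
in probability to a constant $v\in(0,\infty)$ as $T\to\infty$, then
$T^{-1/2}\int_0^TH_t\,dW_t\Rightarrow N(0,v)$.
\end{enumerate}

For $0<\alpha<1$ and $N_n=\lfloor n^{1+\alpha}\rfloor$, the discretized
estimator is
\[
\hat\theta_n=
\frac{\sum_{k=1}^{N_n}c(X_{(k-1)/n})\,(X_{k/n}-X_{(k-1)/n})}
{n^{-1}\sum_{k=1}^{N_n}d(X_{(k-1)/n})},
\]
with an arbitrary value when the denominator vanishes.

\begin{theorem}[{\cite[Thm.~2.1]{Ralchenko}}]\label{thm}
Under \textup{(A1)--(A6)}, as $n\to\infty$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\hat\theta_n\to\theta$ in probability;
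\item $n^{\alpha/2}(\hat\theta_n-\theta)\Rightarrow N(0,1/I_\theta)$.
\end{enumerate}
\end{theorem}

The argument of Section~\ref{sec:proof} also yields the following variant, whose
proof is sketched in \cite[Cor.~2.3]{Ralchenko}.

\begin{corollary}
Statements \textup{(i)} and \textup{(ii)} remain true if \textup{(A1)--(A3)}
hold and the functions $a$, $b$, $1/b$ are bounded.
\end{corollary}

\begin{proof}
Condition (A4) holds with $p=0$. Condition (A6) holds because $a\equiv0$ would
give $G_\theta=\int_\R b^{-2}\,dx=\infty$. Since $d$ is bounded,
$0<I_\theta<\infty$. In Section~\ref{sec:proof}, condition (A5) is otherwise
needed only in the proof of Lemma~\ref{l:error}. The function $g$ there is now
bounded and Lipschitz, so \eqref{eq:F} holds with $q=0$, and
\eqref{eq:increment} follows from the boundedness of $a$ and $b$.
\end{proof}

\begin{remark}
The form of the grid plays no role. Take any deterministic partitions of
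$[0,T_n]$ with $T_n\to\infty$ and mesh $\Delta_n\to0$, and define the estimator
by \eqref{eq:integral} below, with $\bar X_t$ the last observation made at or
before time $t$. The bounds \eqref{eq:remainders} then hold with $\Delta_n$ in
place of $1/n$. So the estimator is consistent, and
$\sqrt{T_n}(\hat\theta_n-\theta)\Rightarrow N(0,1/I_\theta)$ whenever
$T_n\Delta_n\to0$.
\end{remark}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

The letter $C$ stands for finite constants that depend on neither $n$ nor $t$.
Write $T=N_n/n$, so that $n^\alpha-1/n<T\le n^\alpha$, and let
$\bar X_t=X_{\lfloor nt\rfloor/n}$. Then
\begin{equation}\label{eq:integral}
\hat\theta_n=\int_0^Tc(\bar X_t)\,dX_t\biggm/\int_0^Td(\bar X_t)\,dt .
\end{equation}
Substituting \eqref{eq:SDE} and using $d=ca$ and $cb=a/b$, we find that,
whenever the denominator is nonzero,
\begin{equation}\label{eq:decomposition}
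\sqrt T\,(\hat\theta_n-\theta)=
\frac{T^{-1/2}\int_0^T\frac{a(X_t)}{b(X_t)}\,dW_t+R_{2,n}+R_{3,n}}
{T^{-1}\int_0^Td(X_t)\,dt+R_{1,n}},
\end{equation}
where
\begin{align*}
R_{1,n}&=\frac1T\int_0^TF_1(X_t,\bar X_t)\,dt,
&F_1(x,y)&=d(y)-d(x),\\
R_{2,n}&=\frac\theta{\sqrt T}\int_0^TF_2(X_t,\bar X_t)\,dt,
&F_2(x,y)&=c(y)\bigl(a(x)-a(y)\bigr),\\
R_{3,n}&=\frac1{\sqrt T}\int_0^TF_3(X_t,\bar X_t)\,dW_t,
&F_3(x,y)&=b(x)\bigl(c(y)-c(x)\bigr).
\end{align*}
The two lemmas below show that these remainders are negligible.

\begin{lemma}\label{l:moments}
Let $\kappa=\min\{\prt(\xi_\theta>x_0),\prt(\xi_\theta<x_0)\}$, which is
positive because $\mu_\theta>0$. For every $r>0$,
\[
\sup_{t\ge0}\Et|X_t|^r\le\kappa^{-1}\Et|\xi_\theta|^r<\infty .
\]
\end{lemma}

\begin{proof}
Enlarging the probability space, take $\xi_\theta$ independent of $W$, and hence
of the strong solution $X$. Let $Y$ solve the equation in \eqref{eq:SDE} with
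the same $W$ and with $Y_0=\xi_\theta$. Put $Z=Y-X$ and
\[
u_t=\frac{a(Y_t)-a(X_t)}{Z_t},\qquad v_t=\frac{b(Y_t)-b(X_t)}{Z_t},
\]
where $0/0=0$. By (A1), $|u_t|,|v_t|\le L$. Since
$dZ_t=Z_t(\theta u_t\,dt+v_t\,dW_t)$, we have
\[
Y_t-X_t=(\xi_\theta-x_0)
\exp\Bigl\{\int_0^t\bigl(\theta u_s-\tfrac12v_s^2\bigr)ds+\int_0^tv_s\,dW_s\Bigr\}.
\]
Thus $Y_t-X_t$ has the sign of $\xi_\theta-x_0$. In particular, $|Y_t|\ge|X_t|$
on each of the disjoint events $\{\xi_\theta>x_0,\,X_t>0\}$ and
$\{\xi_\theta<x_0,\,X_t<0\}$. By invariance (F1) and the independence of
$\xi_\theta$ and $X_t$,
\[
\Et|\xi_\theta|^r=\Et|Y_t|^r
\ge\prt(\xi_\theta>x_0)\,\Et(X_t^+)^r+\prt(\xi_\theta<x_0)\,\Et(X_t^-)^r
\ge\kappa\,\Et|X_t|^r .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:error}
Let $g=(a,b,1/b)$ and $F(x,y)=P(g(x),g(y))$, where $P$ is a polynomial in six
variables. If $F(x,x)=0$ for all $x$, then
\[
\sup_{t\ge0}\Et|F(X_t,\bar X_t)|\le Cn^{-1/2}.
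\]
\end{lemma}

\begin{proof}
By (A1), (A4) and the identity
$\frac1{b(x)}-\frac1{b(y)}=\frac{b(y)-b(x)}{b(x)b(y)}$,
\[
|g(x)|\le C(1+|x|)^{p+1},\qquad
|g(x)-g(y)|\le C|x-y|(1+|x|+|y|)^{2p}.
\]
The mean value theorem for $P$ therefore gives, for some $q\ge0$,
\begin{equation}\label{eq:F}
|F(x,y)|=\bigl|P(g(x),g(y))-P(g(x),g(x))\bigr|\le C|x-y|(1+|x|+|y|)^q .
\end{equation}
Let $s=\lfloor nt\rfloor/n$. By the It\^o isometry, the linear growth of $a$ and
$b$, and Lemma~\ref{l:moments},
\begin{equation}\label{eq:increment}
\Et(X_t-X_s)^2\le2\theta^2(t-s)\int_s^t\Et a(X_u)^2\,du
+2\int_s^t\Et b(X_u)^2\,du\le\frac Cn .
\end{equation}
The Cauchy--Schwarz inequality and Lemma~\ref{l:moments} now yield
\[
\Et|F(X_t,X_s)|\le C\bigl(\Et(X_t-X_s)^2\bigr)^{1/2}
\bigl(\Et(1+|X_t|+|X_s|)^{2q}\bigr)^{1/2}\le Cn^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm}]
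Since $c$ and $d$ are polynomials in $a$ and $1/b$, Lemma~\ref{l:error} applies
to $F_1$, $F_2$ and $F_3^2$. Using the It\^o isometry for $R_{3,n}$, we obtain
\begin{equation}\label{eq:remainders}
\Et|R_{1,n}|\le Cn^{-1/2},\qquad
\Et|R_{2,n}|\le C(T/n)^{1/2},\qquad
\Et R_{3,n}^2\le Cn^{-1/2}.
\end{equation}
As $T/n\le n^{\alpha-1}\to0$, all three remainders tend to zero in probability.

By (F1), $T^{-1}\int_0^Td(X_t)\,dt\to I_\theta$ a.s. Hence the denominator in
\eqref{eq:decomposition} tends to $I_\theta>0$ in probability; in particular, it
is nonzero with probability tending to one. By (F2) with $H_t=a(X_t)/b(X_t)$,
for which $H_t^2=d(X_t)$, the numerator converges in law to $N(0,I_\theta)$.
Slutsky's lemma and $T/n^\alpha\to1$ give (ii). Finally, (ii) implies (i)
because $n^{\alpha/2}\to\infty$.
\end{proof}

\end{document}
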